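# The Worst-Case Impact of Serial Correlation on Multi-Period Mean-Variance Asset-Liability Management: An Exact Solution for One Factor

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks which multi-period mean-variance (MV) frontier can be guaranteed when returns are serially correlated and only their first two conditional moments are known. The market has a risk-free asset and no portfolio constraints. Returns and liability payments follow a linear state-space model, and the growth factor of the terminal liability has a deterministic conditional mean. The noise may have any law with conditional mean zero and identity conditional covariance. A Riccati recursion gives a policy whose terminal surplus has the same mean and variance under all these laws. When a single random factor drives the conditional means, this policy is minimax, and its frontier is exactly the worst-case frontier of an investor who knows the law. For AR(1) returns with nonzero correlation, the worst-case Sharpe ratio is given by a Fibonacci recursion. For stable, invertible models with any number of factors, the worst-case growth exponent is determined to leading order for small risk premia.

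**Keywords** Asset-liability management, distributional robustness, mean-variance, multi-period portfolio, Riccati recursion, serially correlated returns.

## 1 Introduction

The static MV portfolio of Markowitz [1] requires only the means and covariances of the returns. When returns are independent over time, the same is true of the multi-period solution of Li and Ng [2] and of its extension to mean-variance asset-liability (MVAL) management [3]. Serial correlation is commonly modeled by one predictive factor, as in ARMA(1, 1) returns [4] or a mean-reverting risk premium [5, 6]. For dependent returns, the optimal MV policy is described by a backward recursion with random coefficients [7, 8].

Wu, Wu and Lin [9] derived this recursion for the MVAL problem. They sought a model-independent policy, computable from the first two conditional moments, and they asked how correlation moves the frontier. In a numerical AR(1) example they observed that stronger correlation improves the frontier, and that negative correlation is better than positive correlation.

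However, the moments in their recursion are weighted by a random coefficient of the next period, so they depend on the entire law of the noise. In Section 4.1 we fix all conditional means and variances of a two-period AR(1) market. The optimal policy still varies with the law, and the optimal Sharpe ratio can be arbitrarily large. It therefore remains to determine which frontier the conditional moments guarantee, and which policy secures it.

In this paper we study this question for linear state-space models with a risk-free asset and unconstrained trading. The growth factor of the terminal liability is assumed to have a deterministic conditional mean. We prove three results.

First, for any number of factors, a deterministic recursion gives policies whose mean and variance do not depend on the law of the noise (Theorem 3.2). The idea is to fix the total future exposure to the factors one period in advance.

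Second, and this is the main result, no better guarantee exists when there is one random factor (Theorem 3.7). This holds for any number of assets and any horizon, even for an investor who is told the law. For example, let the excess return satisfy $d_t=c+\varphi d_{t-1}+\varepsilon_t$ with $\varphi\ne0$, and let $y_0$ be the mean of $d_0$. Then the optimal Sharpe ratio SR over $T$ periods satisfies
$$
\inf_{\text{noise laws}}(1+\mathrm{SR}^2)=a_T+a_{T-1}y_0^2,\qquad a_0=a_1=1,\quad a_{j+1}=a_j+c^2a_{j-1}.
$$

Third, consider stable, invertible models with any number of factors, mean excess return $\mu$ and long-run covariance $\Omega$. The worst-case growth exponent of $1+\mathrm{SR}^2$ is $\mu'\Omega^{-1}\mu$ up to an error $O(|\mu|^3)$ (Theorem 3.10).

The closest earlier work is the following.

- Rujeerapaiboon, et al. [10] and Choi, et al. [11] bound the growth rate of fixed-mix portfolios from unconditional moments. In [11], autocorrelation acts as a change of covariance, which anticipates the role of $\Omega$. We use conditional moments and optimize over all adapted policies.
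- Nohadani and Sharma [12] let moment conditions depend on the past and study a two-period portfolio numerically. Xin and Goldberg [13] solve a robust inventory problem with martingale demand, and ask for dynamic robust versions of standard time series models. Theorem 3.7 solves one such model.
- Pham, et al. [14] treat ambiguous drifts and correlations in a diffusion. Taşkesen, et al. [15] prove that linear policies are minimax in linear-quadratic control with additive noise. Our noise is multiplicative and serially correlated.
- Our change of variables resembles the Beveridge–Nelson decomposition [16]. It leads to a delayed linear-quadratic problem of the type studied in [17, 18]. The new point is that the delayed problem has exactly the value of the robust problem.

Section 2 formulates the model. Section 3 derives the policy and proves its optimality. Section 4 works out autoregressive returns, and Section 5 concludes. Longer computations are in the Appendix.

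## 2 Formulation

The market has $n$ risky assets and a risk-free asset with deterministic return. Expressing all amounts in time-$T$ money, we may take that return to be $1$. A prime denotes transposition.

Let $\varepsilon_0,\dots,\varepsilon_{T-1}$ be the coordinates of $(\mathbb R^m)^T$, and let $\mathcal F_t=\sigma(\varepsilon_0,\dots,\varepsilon_{t-1})$. Let $\mathcal M$ be the set of all laws $P$ under which
$$
\mathbb E[\varepsilon_t\mid\mathcal F_t]=0,\qquad \mathbb E[\varepsilon_t\varepsilon_t'\mid\mathcal F_t]=I,\qquad t=0,\dots,T-1. \tag{1}
$$
No restriction is placed on the support or on higher moments. Let $\mathcal M_f$ consist of the finitely supported laws in $\mathcal M$. When tested against bounded functions of the past, the conditions (1) are linear in $P$. Hence both sets are convex.

The excess returns $d_t\in\mathbb R^n$, the factors $y_t\in\mathbb R^k$, the liability payments $\pi_t$ and the liability growth factors $p_t$ satisfy
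$$
\begin{aligned}
d_t&=\alpha_t+B_ty_t+\sigma_t\varepsilon_t, &\qquad y_{t+1}&=f_t+F_ty_t+G_t\varepsilon_t,\\
\pi_t&=\bar\pi_t+\kappa_t'y_t+\eta_t'\varepsilon_t, & p_t&=\bar p_t+\tau_t'\varepsilon_t .
\end{aligned} \tag{2}
$$
All coefficients are deterministic and known. A policy is a sequence of Borel functions $u_t(\varepsilon_0,\dots,\varepsilon_{t-1})\in\mathbb R^n$. Wealth and liability evolve as
$$
x_{t+1}=x_t+u_t'd_t-\pi_t,\qquad l_{t+1}=p_tl_t,
$$
with $x_0,l_0,y_0$ given. The terminal surplus is $X=x_T-l_T$. For $\omega>0$ we consider
$$
(\mathcal P_r):\qquad \inf_u\ \sup_{P\in\mathcal M}\ \big\{\omega\mathrm{Var}_P[X]-\mathbb E_P[X]\big\},
$$
where the objective is $+\infty$ if $X$ is not square integrable under $P$.

The frontier of an investor who knows $P$ is
$$
V_P(z)=\inf\{\mathrm{Var}_P[X]:\ \mathbb E_P[X]=z\}.
$$
We also put
$$
\rho(P)=\inf_u\mathbb E_P\Big[\Big(1-\sum_tu_t'd_t\Big)^2\Big],\qquad Q=\inf_{P\in\mathcal M}\frac1{\rho(P)} .
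$$
As is standard, $1/\rho(P)=1+\mathrm{SR}(P)^2$, where $\mathrm{SR}(P)$ is the largest Sharpe ratio of a trading gain. This ratio is also the slope of the asymptote of the frontier; see Equation (26) of [9].

The following assumption is in force throughout.

**Assumption 2.1** For every $t$, $\sigma_t\sigma_t'$ is positive definite.

**Remark 2.2** Model (2) includes vector ARMA returns. The case $k=1$ includes scalar AR(1) and ARMA(1, 1) returns, and regressions of any number of returns on one autoregressive predictor. The shocks to returns, factors and liabilities may be correlated with each other.

**Remark 2.3** The conditional mean of $p_t$ is taken to be deterministic because otherwise there may be no guarantee at all. Suppose a term $\beta_t'y_t$ is added to $p_t$. Assume that $T\ge3$, $l_0\neq0$, there are no payments, all $\tau_t\ne0$, $G_0'\beta_1\ne0$, and $\tau_{T-1}$ is not in the range of $\sigma_{T-1}'$. Then $\sup_P\inf_u\mathrm{Var}_P[X]=\infty$, as shown in Appendix A.4.

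## 3 Optimal Portfolio Policy

### 3.1 A Model-Independent Policy

Given a policy $u$, define its *exposure* by
$$
v_T=0,\qquad v_t=B_t'u_t+F_t'v_{t+1}-\kappa_t . \tag{3}
$$
Thus $v_t$ is the sensitivity of all remaining cash flows to $y_t$, with positions held fixed. We say that $u$ has *predictable exposure* if $v_{t+1}$ is $\mathcal F_t$-measurable for every $t$.

By (2) and (3), the adjusted wealth $\xi_t=x_t+v_t'y_t$ satisfies
$$
\xi_{t+1}=\xi_t+D_t(u_t,v_{t+1},\varepsilon_t), \tag{4}
$$
where
$$
D_t(u,w,\varepsilon)=u'(\alpha_t+\sigma_t\varepsilon)+w'(f_t+G_t\varepsilon)-\bar\pi_t-\eta_t'\varepsilon .
$$
The factor has disappeared from (4), and $\xi_T=x_T$. The exposure $v_t$ lies in the affine space $\mathcal V_t$ defined by
$$
\mathcal V_T=\{0\},\qquad \mathcal V_t=B_t'\mathbb R^n+F_t'\mathcal V_{t+1}-\kappa_t .
$$

A polynomial $g(\varepsilon)$ of degree at most two has the same expectation under all laws with mean $0$ and covariance $I$. Denote this number by $\bar{\mathbb E}g$. Set $W_T(\xi,0,l)=(\xi-l)^2$ and, for $v\in\mathcal V_t$,
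$$
W_t(\xi,v,l)=\min_{\substack{u\in\mathbb R^n,\ w\in\mathcal V_{t+1}\\ B_t'u+F_t'w-\kappa_t=v}}\ \bar{\mathbb E}\,W_{t+1}\big(\xi+D_t(u,w,\varepsilon),\ w,\ (\bar p_t+\tau_t'\varepsilon)l\big). \tag{5}
$$

**Lemma 3.1** *Each $W_t$ is a nonnegative quadratic polynomial on $\mathbb R\times\mathcal V_t\times\mathbb R$. Its quadratic part $H_t$ in $(\xi,v)$ is positive definite on the direction space of $\mathbb R\times\mathcal V_t$. The minimizer in (5) is unique and is an affine function of $(\xi,v,l)$.*

The proof is in Appendix A.1. So (5) is a deterministic Riccati recursion, and each step solves a linear system of size $O(n+k)$. Define
$$
J_t(x,y,l)=\min_{v\in\mathcal V_t}W_t(x+v'y,v,l). \tag{6}
$$
Let $(x^+,y^+,l^+)$ be the state that follows $(x,y,l)$ under the position $u$ and the shock $\varepsilon$. Combining (4)–(6) gives
$$
J_t(x,y,l)=\min_{u\in\mathbb R^n,\ w\in\mathcal V_{t+1}}\bar{\mathbb E}\,W_{t+1}(x^++w'y^+,w,l^+). \tag{7}
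$$

By Lemma 3.1, $J_0$ is a nonnegative, strictly convex quadratic function of $x$. Hence there are numbers $q>0$, $V_0\ge0$ and $z_0$ such that
$$
j(\gamma):=J_0(x_0-\gamma,y_0,l_0)=V_0+\frac{(\gamma-z_0)^2}{q}. \tag{8}
$$
For $\gamma\in\mathbb R$, define a policy $u^\gamma$ as follows. Let $v_0$ be the minimizer in (6) at $(x_0-\gamma,y_0,l_0)$. At time $t$, let $(u_t^\gamma,v_{t+1})$ be the minimizer in (5) at $(x_t+v_t'y_t-\gamma,v_t,l_t)$.

**Theorem 3.2** *For any number of factors, $q\ge1$. Under every $P\in\mathcal M$, the policy $u^\gamma$ gives*
$$
\mathbb E_P[X]=z_0+\frac{q-1}{q}(\gamma-z_0),\qquad \mathrm{Var}_P[X]=V_0+\frac{q-1}{q^2}(\gamma-z_0)^2 . \tag{9}
$$
*Moreover, $Q\ge q$.*

*Proof* Fix $P\in\mathcal M$, a number $\tilde\gamma$, and a square integrable policy with predictable exposure. By (1) and (4), $(\xi_t,v_t,l_t)$ is square integrable. The quantity $W_{t+1}(\xi_{t+1}-\tilde\gamma,v_{t+1},l_{t+1})$ is a polynomial of degree at most two in $\varepsilon_t$, with $\mathcal F_t$-measurable coefficients. Its conditional expectation is therefore given by $\bar{\mathbb E}$. By (5), it is at least $W_t(\xi_t-\tilde\gamma,v_t,l_t)$. Together with (6), this yields
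$$
\mathbb E_P[(X-\tilde\gamma)^2]\ge j(\tilde\gamma).
$$

The policy $u^\gamma$ has predictable exposure by construction. It is square integrable by induction, because the minimizers are affine. For this policy all the inequalities are equalities at $\tilde\gamma=\gamma$. So the function $\tilde\gamma\mapsto\mathbb E_P[(X-\tilde\gamma)^2]-j(\tilde\gamma)$ attains its minimum value $0$ at $\gamma$.

The second-order condition gives $q\ge1$. The first-order condition gives $\gamma-\mathbb E_P[X]=(\gamma-z_0)/q$. Then $\mathrm{Var}_P[X]=j(\gamma)-(\gamma-z_0)^2/q^2$, which proves (9).

The number $q$ depends only on $H_0$ and $y_0$, and $H_0$ does not involve the liabilities (Appendix A.1). Removing the liabilities and taking $x_0-\gamma=-1$ gives $\rho(P)\le1/q$. ∎

The number $q$ obeys a simpler recursion, which follows the paths on which all excess returns vanish. Let $1/q_t(y)$ be the coefficient of $x^2$ in $J_t(x,y,l)$, so that $q=q_0(y_0)$.

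**Theorem 3.3** *Each $q_t$ is a convex polynomial of degree at most two. With $q_T=1$ and $A_t=\min_yq_t(y)$,*
$$
q_t(y)=\min_{\zeta:\ \alpha_t+B_ty+\sigma_t\zeta=0}\Big\{q_{t+1}(f_t+F_ty+G_t\zeta)+A_{t+1}|\zeta|^2\Big\}. \tag{10}
$$

The proof is in Appendix A.2.

### 3.2 The Solution for Problem $(\mathcal P_r)$ with One Factor

In (7), the exposure $w$ is chosen before the shock is seen. We now show that, for scalar $w$, there are noise laws under which seeing the shock first is of arbitrarily little use.

Let $\mathcal N$ be the set of finitely supported laws on $\mathbb R^m$ with mean $0$ and covariance $I$. The first lemma is a relative of the rank-one decomposition of Sturm and Zhang [19].

**Lemma 3.4** *If $g$ is a polynomial of degree exactly two, then $g=\bar{\mathbb E}g$ almost surely under some $\nu\in\mathcal N$.*

*Proof* A nonzero quadratic form vanishes only on a null subset of the unit sphere. Hence there is an orthonormal basis in which all diagonal coefficients $h_1,\dots,h_m$ of the quadratic part of $g$ are nonzero. In the corresponding coordinates $e_1,\dots,e_m$,
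$$
g-\bar{\mathbb E}g=\sum_{i=1}^mh_i\,(e_i^2-s_ie_i-1),
$$
where $s_i$ is an affine function of $e_1,\dots,e_{i-1}$.

The equation $e^2-s_ie-1=0$ has two roots of opposite signs. The mean-zero law on these roots has second moment $1$. Draw $e_1,\dots,e_m$ successively from these laws. The resulting vector has mean $0$ and covariance $I$, and every term of the sum vanishes. ∎

**Lemma 3.5** *Let $\Lambda(\varepsilon,w)=g_2(\varepsilon)w^2+2g_1(\varepsilon)w+g_0(\varepsilon)$ for $w\in\mathbb R$, where the $g_i$ are polynomials of degree at most two. Suppose that $g_2$ has degree exactly two and $\inf g_2>0$. Then*
$$
\sup_{\nu\in\mathcal N}\mathbb E_\nu\Big[\min_w\Lambda(\varepsilon,w)\Big]=\min_w\bar{\mathbb E}\Lambda(\varepsilon,w).
$$

*Proof* The inequality "$\le$" is clear. Let $w^*$ be the minimizer on the right. For all $w$ with at most one exception, the polynomial $g_2w+g_1$ has degree exactly two. By Lemma 3.4, under some $\nu\in\mathcal N$ it is almost surely equal to its mean, which is $(w-w^*)\bar{\mathbb E}g_2$. Completing the square gives
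$$
\min_{\tilde w}\Lambda(\varepsilon,\tilde w)=\Lambda(\varepsilon,w)-\frac{(g_2w+g_1)^2}{g_2}.
$$
Therefore
$$
\mathbb E_\nu\Big[\min_{\tilde w}\Lambda(\varepsilon,\tilde w)\Big]\ge\bar{\mathbb E}\Lambda(\varepsilon,w)-\frac{(w-w^*)^2(\bar{\mathbb E}g_2)^2}{\inf g_2}.
$$
Let $w\to w^*$. ∎

**Lemma 3.6** *Suppose $k=1$ and $G_t\ne0$ for $t\le T-2$. Let $\Gamma$ be $\mathbb R$ or a single point, let $\lambda\in\mathbb R$, and put $L_P(u,\gamma)=\mathbb E_P[(X-\gamma)^2]-\lambda\gamma$. Then*
$$
\sup_{P\in\mathcal M_f}\ \inf_{u,\ \gamma\in\Gamma}L_P(u,\gamma)\ \ge\ \min_{\gamma\in\Gamma}\{j(\gamma)-\lambda\gamma\}. \tag{11}
$$

*Proof* **Step 1: the response to a given policy.** We claim that, for every state and every position $u$,
$$
\sup_{\nu\in\mathcal N}\mathbb E_\nu[J_{t+1}(x^+,y^+,l^+)]\ge J_t(x,y,l). \tag{12}
$$
Since $k=1$, the space $\mathcal V_{t+1}$ is a point or $\mathbb R$. If it is a point, (12) follows directly from (6) and (7).

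Otherwise $t\le T-2$. Put $\Lambda(\varepsilon,w)=W_{t+1}(x^++wy^+,w,l^+)$. For fixed $w$, all three arguments are affine in $\varepsilon$, so $\Lambda$ has the form required in Lemma 3.5, with $g_2=H_{t+1}(y^+,1)$. Since $H_{t+1}$ is positive definite and $G_t\ne0$, the polynomial $g_2$ has degree two and a positive infimum. Lemma 3.5 and (7) give (12).

Now fix $\gamma$, $\delta>0$ and any functions $u_t$ of the history, measurable or not. Build a law forward in time. At each of the finitely many histories reached so far, choose $\nu$ so that (12) holds within $\delta$ at the state $(x_t-\gamma,y_t,l_t)$. This gives $P\in\mathcal M_f$ with $\mathbb E_P[(X-\gamma)^2]\ge j(\gamma)-T\delta$. Hence
$$
\sup_{P\in\mathcal M_f}L_P(u,\gamma)\ge j(\gamma)-\lambda\gamma . \tag{13}
$$

**Step 2: exchanging the infimum and the supremum.** Let $b$ be the left side of (11). We may assume that it is finite.

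For $P\in\mathcal M_f$, the function $L_P$ depends on finitely many variables, namely $\gamma$ and the values of $u$ at the histories charged by $P$. Its quadratic part $\mathbb E_P[(\sum_tu_t'd_t-\gamma)^2]$ is positive definite in these variables. Indeed, if it vanishes, then so does the last conditional variance $|\sigma_{T-1}'u_{T-1}|^2$, and thus $u_{T-1}=0$. Continuing backward gives $u=0$ and then $\gamma=0$. So the set $C_P=\{L_P\le b,\ \gamma\in\Gamma\}$ is compact in these variables.

Take $P_1,\dots,P_N\in\mathcal M_f$. By the minimax theorem [20], the infimum and supremum of a continuous convex-concave function on a product of convex sets may be exchanged if one of the sets is compact. Let $\theta$ range over the simplex. Since $\mathcal M_f$ is convex,
$$
\inf_{u,\gamma}\max_iL_{P_i}=\sup_\theta\inf_{u,\gamma}L_{\sum_i\theta_iP_i}\le b .
$$
The infimum on the left is attained, by coercivity. Hence the sets $C_P$ have the finite intersection property.

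Now let $\gamma$, and the value of $u$ at each history, range over one-point compactifications. The product space is compact by Tychonoff's theorem. Each $C_P$, with its other coordinates unrestricted, is closed in this space. Hence the sets $C_P$ have a common point.

An infinite coordinate of this point can only belong to a history charged by no $P\in\mathcal M_f$, and we replace it by $0$. We obtain a pair $(u,\gamma)$ with $\gamma\in\Gamma$ and $L_P(u,\gamma)\le b$ for all $P\in\mathcal M_f$. Inequality (13) now gives (11). ∎

We can now prove the main theorem.

**Theorem 3.7** *Suppose $k=1$ and $G_t\neq0$ for $t\le T-2$. Let $q,V_0,z_0$ be given by (8).*

*(i) The policy $u^\gamma$ with $\gamma=z_0+q/(2\omega)$ solves $(\mathcal P_r)$. The optimal value is*
$$
\omega V_0-z_0-\frac{q-1}{4\omega},
$$
*and it is unchanged if the infimum and supremum in $(\mathcal P_r)$ are exchanged.*

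*(ii) If $q>1$, then for every $z\in\mathbb R$,*
$$
\sup_{P\in\mathcal M}V_P(z)=V_0+\frac{(z-z_0)^2}{q-1}. \tag{14}
$$
*A single policy $u^\gamma$ has mean $z$ and variance (14) under all $P\in\mathcal M$.*

*(iii) $Q=q$. That is, $\inf_{P\in\mathcal M}\mathrm{SR}(P)=\sqrt{q-1}$.*

*Proof* (i) By (9), the given policy has the stated objective value under every $P$. On the other hand,
$$
\omega\mathrm{Var}_P[X]-\mathbb E_P[X]=\omega\min_\gamma\Big\{\mathbb E_P[(X-\gamma)^2]-\frac\gamma\omega\Big\}+\frac1{4\omega}.
$$
Apply Lemma 3.6 with $\Gamma=\mathbb R$ and $\lambda=1/\omega$. It shows that the sup-inf is at least
$$
\min_\gamma\{\omega j(\gamma)-\gamma\}+\frac1{4\omega}=\omega V_0-z_0-\frac{q-1}{4\omega}.
$$
The sup-inf never exceeds the inf-sup, so both equal this number.

(ii) Choose $\gamma$ so that the mean in (9) is $z$. The variance in (9) is then $j(\gamma)-(\gamma-z)^2$, which is the right side of (14). This proves "$\le$". For every $P$,
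$$
V_P(z)\ge\inf_u\mathbb E_P[(X-\gamma)^2]-(\gamma-z)^2 .
$$
Lemma 3.6 with $\Gamma=\{\gamma\}$ and $\lambda=0$ proves "$\ge$".

(iii) Remove the liabilities and take $x_0-\gamma=-1$. Lemma 3.6 gives $\sup_P\rho(P)\ge1/q$. Theorem 3.2 gives the reverse inequality. ∎

**Remark 3.8** Parts (ii) and (iii) remain true if only arbitrage-free laws are allowed. Given $P\in\mathcal M_f$, mix each of its transition laws with weight $\delta$ of the standard normal law, and use the normal law at all other histories. The new law is in $\mathcal M$. Its conditional returns have full support, so it is free of arbitrage. It dominates $(1-\delta)^TP$, so the lower bounds persist as $\delta\to0$.

### 3.3 Extension to a Market Model with Several Factors

Theorem 3.7 fails for $k=2$. Let $T=4$ and $d_t=c+\varphi d_{t-2}+\varepsilon_t$ with $c\neq0$, and let $d_0$ and $d_1$ have mean zero. With the next two conditional means as factors, (10) gives $q=1+2c^2$.

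Now put $a=c/(1+c^2)$. Consider the two wealth processes that start at $1$ and end at $1-a(d_2-\varphi d_0)$ and $1-a(d_3-\varphi d_1)$. They never trade in the same period, so their product is also self-financing. Its terminal second moment is $(1+c^2)^{-2}$ under every law. Hence $Q\ge(1+c^2)^2>q$.

Nevertheless, our policy has the right growth exponent to leading order. We first give an upper bound, using the extremal law of the multivariate Chebyshev inequality [21].

**Lemma 3.9** *Let $k$ be arbitrary. If all $d_t$ vanish along a deterministic noise path $\zeta_0,\dots,\zeta_{T-1}$, then $Q\le\prod_t(1+|\zeta_t|^2)$.*

*Proof* For $\zeta\ne0$, let $\varepsilon=\zeta$ with probability $1/(1+|\zeta|^2)$. Otherwise, let $\varepsilon$ be $-\zeta/|\zeta|^2$ plus a centered vector whose covariance is $1+|\zeta|^{-2}$ times the projection onto $\zeta^\perp$. This law has mean $0$ and covariance $I$. For $\zeta=0$, a law with these moments can put mass arbitrarily close to $1$ at $\zeta$.

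Use these laws independently over time. On the given path every trading gain is zero, so $\rho(P)$ is at least the probability of that path. ∎

Call a matrix stable if its spectral radius is less than $1$. Suppose that $B,\sigma,F,G$ are constant, $\alpha_t=\mu$ and $f_t=0$. We call the model *stable and invertible* if $F$ is stable and there is a matrix $K$ such that $B+\sigma K=0$ and $F+GK$ is stable.

Every stable vector autoregression of returns and predictors with nonsingular noise has this property. In that case $K$ cancels the conditional mean, and $F+GK$ is nilpotent. The long-run covariance of the returns is
$$
\Omega=\Psi\Psi',\qquad\Psi=\sigma+B(I-F)^{-1}G .
$$

**Theorem 3.10** *In a stable and invertible model, $\Omega$ is positive definite. Put $s=(\mu'\Omega^{-1}\mu)^{1/2}$. There is a constant $C$, depending only on $B,\sigma,F,G$, such that for every $\mu$ and $y_0$,*
$$
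s^2-Cs^3\le\liminf_{T\to\infty}\frac{\log q}T\le\limsup_{T\to\infty}\frac{\log Q}T\le\log(1+s^2).
$$

The proof is in Appendix A.3. In particular, when $\mu=0$, no amount of predictability in such a model guarantees exponential growth of the Sharpe ratio.

## 4 An Illustrative Example

Consider $n$ assets with
$$
d_t=c+\Phi d_{t-1}+\sigma\varepsilon_t .
$$
Put $\Sigma=\sigma\sigma'$ and $y_t=c+\Phi d_{t-1}$, and define
$$
a_0=a_1=1,\qquad a_{i+1}=a_i+(c'\Sigma^{-1}c)\,a_{i-1}.
$$

**Corollary 4.1** *For every $\Phi$,*
$$
Q\ \ge\ q=a_T+a_{T-1}\,y_0'\Sigma^{-1}y_0, \tag{15}
$$
*with equality if $n=1$ and $\Phi\ne0$. Without liabilities, $u^\gamma_t=v_t-\Phi'v_{t+1}$, where $v_T=0$ and*
$$
v_0=\frac{a_{T-1}}{q}(\gamma-x_0)\Sigma^{-1}y_0,\qquad v_{t+1}=\frac{a_{T-t-2}}{a_{T-t}}(\gamma-x_t-v_t'y_t)\Sigma^{-1}c\quad(t\le T-2).
$$

*Proof* After a zero return, the next factor is $c$. So (10) reads
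$$
q_t(y)=q_{t+1}(c)+A_{t+1}y'\Sigma^{-1}y .
$$
Induction gives $A_t=a_{T-t}$, and hence (15). The equality case is Theorem 3.7(iii).

In (5), the constraint is $v=u+\Phi'w$, and $D_t=w'c+v'\sigma\varepsilon$. Without liabilities, minimizing over $w$ gives by induction
$$
W_t(\xi,v,0)=\frac{\xi^2}{a_{T-t}}+\frac{v'\Sigma v}{a_{T-t-1}}\qquad(t<T),
$$
with the stated minimizers. ∎

The investor thus trades the filtered return $d_{t+1}-\Phi d_t=c+\sigma\varepsilon_{t+1}$, whose position must be chosen one period early. For one asset, serial correlation is in the worst case exactly equivalent to this delay.

From now on let $n=m=1$, $\sigma=1$ and $\Phi=\varphi$.

### 4.1 The Impact of the Noise Law

Let the shocks be independent with a common two-point law. The trading gains span a space of dimension $2^T-1$ on $2^T$ outcomes. The variable $Z=\prod_t(1-y_t\varepsilon_t)$ is orthogonal to this space and has mean $1$. Hence the optimal residual $1-\sum_tu_td_t$ equals $\rho Z$, and
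$$
1/\rho=\mathbb E[Z^2]. \tag{16}
$$

Take $T=2$ and $\varphi y_0\ne0$. Let $m_3$ be the third moment of the noise, so that $\varepsilon_t^2=m_3\varepsilon_t+1$. Then
$$
(1-y_0\varepsilon_0)y_1=c+e\varepsilon_0,\qquad e=\varphi-y_0(c+\varphi y_0)-\varphi y_0m_3 .
$$
Multiplying the residual by $1-y_1\varepsilon_1$ and conditioning on $\mathcal F_1$ gives $1-u_0d_0=\rho(1-y_0\varepsilon_0)(1+y_1^2)$. It follows that
$$
1/\rho=1+y_0^2+c^2+e^2,\qquad 1-u_0y_0=\rho\,(1+c^2+c\varphi y_0+\varphi e).
$$
As $m_3$ varies, $e$ takes every real value. So $1/\rho$ takes every value in $[q,\infty)$ and $u_0$ changes, although all conditional means and variances stay fixed.

### 4.2 The Impact of the Sign of the Correlation

Fix the stationary mean $\mu\neq0$ and start at $y_0=\mu$, so that $c=\mu(1-\varphi)$. For $T\ge2$, (15) is strictly decreasing in $\varphi$ on $(-1,1)\setminus\{0\}$. At $\varphi=0$, the recursion of [2] gives $1/\rho=(1+\mu^2)^T$ under every law. For $T=4$ and $\mu=1/2$, the values are as follows.

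| $\varphi$ | $-0.5$ | $-0.1$ | $\to0$ | $0$ | $0.1$ | $0.5$ |
|---|---|---|---|---|---|---|
| Worst-case Sharpe ratio | 1.59 | 1.18 | 1.09 | 1.20 | 1.00 | 0.69 |

The advantage of negative over positive correlation observed in [9] therefore holds for the worst-case Sharpe ratio at every horizon $T\ge2$. The advantage of stronger correlation does not.

### 4.3 The Impact of Weak Correlation and Investment Horizon

Let $y_0=c\ne0$. For every $\varphi\ne0$ we have $Q=a_{T+1}$, which grows by the factor $(1+\sqrt{1+4c^2})/2$ per period as $T\to\infty$. This is less than the factor $1+c^2$ at $\varphi=0$. So the guarantee is discontinuous at zero correlation.

The discontinuity already occurs with independent, identically distributed shocks. Put $h=-c/\varphi$. Let each shock equal $h$ with probability $1/(1+h^2)$, and $-1/h$ otherwise. As $\varphi\to0$, the next factor tends to $0$ after the shock $h$ and to $c$ after the other shock.

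In (16), each period contributes the probability of its shock times $(1-y_t\varepsilon_t)^2$. This tends to $\lim y_t^2$ for the shock $h$, and to $1$ for the other shock. Therefore
$$
\lim_{\varphi\to0}\frac1\rho=\sum_Ic^{2|I|}=a_{T+1},
$$
where $I$ runs over the subsets of $\{0,\dots,T-1\}$ with no two consecutive elements. The independent value $(1+c^2)^T$ is the same sum over all subsets.

## 5 Conclusion

In the linear model (2), with a risk-free asset and unconstrained trading, the first two conditional moments determine a frontier that can be attained without knowing the noise law. With one random factor, this is exactly the worst-case frontier, and a deterministic recursion computes it without a scenario tree.

With several factors, the guarantee remains valid but need not be optimal. For stable and invertible models we have determined the worst-case growth exponent only to leading order. The exact several-factor frontier, markets without a risk-free asset, and no-shorting constraints are not settled here.

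## Appendix

### A.1 The Proof of Lemma 3.1

The claims about $W_T$ are clear. Suppose they hold for $W_{t+1}$. The objective in (5) is then a nonnegative quadratic polynomial in $(\xi,u,w,l)$. Its quadratic part in $(\xi,u,w)$ is
$$
H_{t+1}(\xi+u'\alpha_t+w'f_t,\ w)+H_{t+1}(1,0)\,|\sigma_t'u+G_t'w|^2, \tag{17}
$$
where $w$ ranges over the direction space of $\mathcal V_{t+1}$. If (17) vanishes, then $w=0$. Assumption 2.1 then gives $u=0$, and finally $\xi=0$. So (17) is positive definite.

The constraint in (5) is affine and is feasible for every $v\in\mathcal V_t$. Hence the minimizer is unique and affine in $(\xi,v,l)$, and $W_t$ is a nonnegative quadratic polynomial. Its quadratic part $H_t(\xi,v)$ is the minimum of (17) subject to $B_t'u+F_t'w=v$. This form is positive definite and does not involve the liability coefficients. ∎

### A.2 The Proof of Theorem 3.3

We may remove the liabilities, so that $W_t=H_t$, the spaces $\mathcal V_t$ are linear, and $J_t=x^2/q_t(y)$. By (6),
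$$
q_t(y)=\max_x\{2x-J_t\}=\max_{\xi,\ v\in\mathcal V_t}\{2\xi-2v'y-H_t(\xi,v)\}. \tag{18}
$$
So $q_t$ is a convex polynomial of degree at most two. Taking $v=0$ shows that $q_t\ge1/H_t(1,0)$. Equality holds when $y$ is chosen to make $(\xi,v)=(1/H_t(1,0),0)$ stationary in (18). Hence $A_t=1/H_t(1,0)$.

Put $\bar d=\alpha_t+B_ty$, $\bar y=f_t+F_ty$ and $A=A_{t+1}$. By (7),
$$
q_t(y)=\max_{x,u,w}\Big\{2x-H_{t+1}(x+u'\bar d+w'\bar y,\ w)-\frac{|\sigma_t'u+G_t'w|^2}{A}\Big\}.
$$
Substitute $\xi=x+u'\bar d+w'\bar y$, and use $-|r|^2/A=\min_\zeta\{A|\zeta|^2-2\zeta'r\}$. This gives
$$
q_t(y)=\max_{\xi,u,w}\ \min_\zeta\ \Big\{A|\zeta|^2-2u'(\bar d+\sigma_t\zeta)+2\xi-2w'(\bar y+G_t\zeta)-H_{t+1}(\xi,w)\Big\}.
$$

The outer maximizer and its inner minimizer form a stationary point of a concave-convex function, and hence a saddle point. So the two operations may be exchanged. The supremum over $u$ is finite only if $\bar d+\sigma_t\zeta=0$. By (18), the maximum over $(\xi,w)$ contributes $q_{t+1}(\bar y+G_t\zeta)$. This is (10). ∎

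### A.3 The Proof of Theorem 3.10

Since $B=-\sigma K$, we have $\Psi=\sigma\,(I-K(I-F)^{-1}G)$. The second factor has determinant $\det(I-F-GK)/\det(I-F)\neq0$. So $\Psi$ has full row rank and $\Omega$ is positive definite.

**Upper bound.** Put $\zeta^*=-\Psi'\Omega^{-1}\mu$ and $y^*=(I-F)^{-1}G\zeta^*$. Then $|\zeta^*|=s$ and $\mu+By^*+\sigma\zeta^*=0$. Along the path $\zeta_t=\zeta^*+K(y_t-y^*)$, all returns vanish and
$$
y_{t+1}-y^*=(F+GK)(y_t-y^*).
$$
Hence $\zeta_t\to\zeta^*$, and Lemma 3.9 gives the upper bound. The middle inequality follows from $q\le Q$.

**Lower bound.** Let $N\ge k$. Suppose that the returns vanish for $N$ periods along $\zeta_0,\dots,\zeta_{N-1}$, starting from an arbitrary factor value $y$:
$$
0=\mu+BF^iy+\sigma\zeta_i+\sum_{r<i}BF^{i-1-r}G\zeta_r,\qquad 0\le i<N. \tag{19}
$$
The sum of these equations is
$$
0=N\mu+B\Big(\sum_{i<N}F^i\Big)y+\sum_{i<N}\big(\Psi-BF^{N-1-i}(I-F)^{-1}G\big)\zeta_i .
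$$

By stability and the Cayley–Hamilton theorem, $\sum_{i<N}F^i=\sum_{i<k}\lambda_iF^i$ with coefficients bounded uniformly in $N$. Subtracting $\lambda_i$ times the $i$-th equation of (19), for each $i<k$, eliminates $y$. We obtain
$$
(N-\lambda)\mu+\sum_{i<N}(\Psi+R_i)\zeta_i=0,
$$
where $\lambda=\sum_i\lambda_i$, and $|\lambda|+\sum_i\|R_i\|$ is bounded in terms of $B,\sigma,F,G$ alone.

Take the inner product with $\Omega^{-1}\mu$ and apply the Cauchy–Schwarz inequality. Since $|\Psi'\Omega^{-1}\mu|=s$ and $|\Omega^{-1}\mu|\le\|\Omega^{-1/2}\|s$, there is a constant $C_1\ge|\lambda|$ such that
$$
(N-\lambda)^2s^4\le(N+C_1)s^2\sum_i|\zeta_i|^2 .
$$
It follows that $\sum_i|\zeta_i|^2\ge(N-3C_1)_+s^2$.

By (10), $A_t\ge A_{t+1}$. Applying (10) $N$ times therefore gives
$$
A_t\ge A_{t+N}\big(1+(N-3C_1)_+s^2\big).
$$
Since $q\ge A_0$ and $\log(1+x)\ge x-x^2/2$ for $x\ge0$,
$$
\liminf_{T\to\infty}\frac{\log q}{T}\ge s^2-\frac{3C_1s^2}{N}-\frac{Ns^4}{2}.
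$$
For $0<s\le1$, take $N=k+\lceil1/s\rceil$. For $s=0$ or $s>1$, the claimed bound follows from $q\ge1$ once $C\ge1$. ∎

### A.4 The Proof of the Claim in Remark 2.3

Let $\delta>0$ be the squared distance from $\tau_{T-1}$ to the range of $\sigma_{T-1}'$. Let $P\in\mathcal M_f$. Conditioning on $\mathcal F_{T-1}$ shows that every policy has $\mathrm{Var}_P[X]\ge\delta\,\mathbb E_P[l_{T-1}^2]$. Moreover,
$$
\mathbb E_P[l_{t+1}^2]\ge|\tau_t|^2\,\mathbb E_P[l_t^2],\qquad \mathbb E_P[l_2^2]\ge l_0^2\,\mathbb E_P\big[p_0^2(\bar p_1+\beta_1'y_1)^2\big].
$$

Choose a unit vector $e$ with $(\tau_0'e)(\beta_1'G_0e)\ne0$. Let $e'\varepsilon_0$ take each of the values $\pm R$ with probability $1/(2R^2)$, and the value $0$ otherwise. Let the remaining orthonormal coordinates of $\varepsilon_0$, and all coordinates of the later shocks, be independent fair signs.

On an event of probability $R^{-2}$, the last integrand is of order $R^4$. Its expectation therefore tends to infinity with $R$, and so does $\inf_u\mathrm{Var}_P[X]$. ∎
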